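# A cube root law for the approximation of optimal point mappings of generic parametric optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Branch-and-bound methods enclose the graph of the optimal point mapping of a nonconvex parametric problem up to an optimality tolerance $\varepsilon$ and a feasibility tolerance $\delta$. We determine how far such an enclosure is from the graph. For inequality constrained problems on boxes, in all dimensions and for an open and dense set of sufficiently smooth data, the Hausdorff distance is $O(\max\{\varepsilon,\delta\}^{1/3})$, and the graph depends locally Lipschitz continuously on the data. No constraint qualification is assumed. With two or more parameters, the exponent $1/3$ is attained on an open set of data. For continuous definable data, the same error bound holds after almost every quadratic perturbation. For randomly perturbed polynomial data, its constant has polynomially many digits with high probability. Finally, we give a branch-and-bound method which, for generic smooth problems with $r$ parameters, certifies Hausdorff accuracy $h$ after evaluating quadratic Taylor models on $O(h^{-r})$ boxes.

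## 1 Introduction

This paper studies the geometric accuracy of approximate solutions of the parametric problem

$$P(t):\qquad \min_x\ f(x,t)\qquad\text{s.t.}\qquad x\in X,\quad \omega(x,t)\le 0$$

with $t\in T$, where $X\subseteq\mathbb R^n$ and $T\subseteq\mathbb R^r$ are boxes and $f,\omega$ are continuous. With the set $S(t)$ of global minimal points of $P(t)$, the object of interest is the graph

$$\mathcal S:=\{(x,t)\in X\times T\mid x\in S(t)\}.$$

Such graphs describe the feasible sets of bilevel problems and the best responses in generalized Nash games.

The algorithm P-ICGO of Schwarze and Stein [25] uses the improvement function reformulation from [24] to compute a union of boxes between $\mathcal S$ and a set $\mathcal R_{\varepsilon,\delta}$ of $\varepsilon$-optimal and $\delta$-feasible points. Global bilevel solvers work with similar tolerances [22]. These guarantees concern function values and leave open how far the output is from $\mathcal S$.

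In the worst case no useful answer exists. For $f(x,t)=x^{2j}$ the distance is of order $\varepsilon^{1/(2j)}$. Beck, Bienstock, Schmidt and Thürauf [3] give a problem with quadratic data in which a constraint violation that is doubly exponentially small in $n$ causes an error of order one. Further pathologies are described in [4].

We show that for typical problems the answer is the same in all dimensions. Let $\omega=\max_{i\le m}g_i$ and $k\ge(n+3)(n+r+3)$. For an open and dense set of $C^k$ data $(f,g_1,\dots,g_m)$, every problem with $\mathcal S\neq\emptyset$ has a constant $C$ such that the Hausdorff distance satisfies

$$d_H(\mathcal R_{\varepsilon,\delta},\mathcal S)\ \le\ C\,\max\{\varepsilon,\delta\}^{1/3}\qquad\text{for all }\varepsilon,\delta\ge0. \tag{1}$$

On the same set of data, $\mathcal S$ moves locally Lipschitz continuously with the data, although $S(t)$ may jump in $t$. For $r\ge2$, the exponent in (1) cannot be improved on a nonempty open set of data.

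For continuous data that are definable in an o-minimal structure, (1) holds after almost every quadratic perturbation. For polynomial data we bound $C$ explicitly, with high probability over the perturbation. For the perturbed problem, polynomially many digits of accuracy then suffice, in contrast to the exponentially many needed in [3].

These results lead to an algorithm which certifies the Hausdorff distance of its output from $\mathcal S$. For generic smooth data and bounding procedures of order three, it reaches accuracy $h$ with $O(h^{-r})$ boxes. No cover of $\mathcal S$ by boxes of diameter at most $h$ has smaller order. This count does not include the arithmetic cost of the tests.

To our knowledge, no generic estimate of the form (1) with a dimension-free exponent was known. Local stability theory rests on constraint qualifications and second order conditions, see e.g. [13]. The standard conditions of this type cannot in general be enforced at all parameters by small perturbations [16]. The generic structure of $\mathcal S$ [17] and generic partial calmness [18] were obtained for $r=1$ from a classification of singularities, which we do not need. A generic description of the closure of a related set, the feasible set of a generalized semi-infinite problem, is given in [14]. For definable data, the qualitative form of our stability property follows from Ioffe's Sard theorem [15], see also [7]. That theorem provides neither (1) nor openness in a space of smooth functions.

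Section 2 recalls the improvement function and defines stable problems. Section 3 proves (1) for stable problems and discusses the exponent. Section 4 shows that stability is generic, and Section 5 treats the algorithm and bilevel problems. Three cited tools are stated in Appendix A.

## 2 Preliminaries

Section 2.1 fixes the notation, which follows [25]. Section 2.2 introduces the stability property behind our estimates.

### 2.1 The improvement function and its residual

Let $n,r\ge1$, and let $X$ and $T$ be compact boxes with nonempty interior. We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball, and we translate and scale the coordinates so that $X\times T\subseteq\mathbb B$. Examples are written on unscaled boxes. Points of $X\times T$ are denoted by $z=(s,t)$.

Let $\Omega(t)$ be the feasible set of $P(t)$, let $G$ be the graph of $\Omega$, and let $v(t)$ be the minimal value, with $v(t)=+\infty$ if $\Omega(t)=\emptyset$. For $\varepsilon,\delta\ge0$ put

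$$\begin{aligned}
\psi_\varepsilon(x,s,t)&:=\max\{\omega(x,t),\,f(x,t)-f(s,t)+\varepsilon\},\\
\mathcal S_{\varepsilon,\delta}&:=\{(s,t)\in X\times T\mid \omega(s,t)\le\delta,\ f(s,t)\le v(t)+\varepsilon\},\\
\mathcal R_{\varepsilon,\delta}&:=\{(s,t)\in X\times T\mid \omega(s,t)\le\delta,\ \min_{x\in X}\psi_\varepsilon(x,s,t)\ge0\}.
\end{aligned}$$

The improvement function is $\psi:=\psi_0$, and $\mathcal R:=\mathcal R_{0,0}$ is the reformulation of $\mathcal S$ from [24]. We measure tolerances by the *residual*

$$\rho(z):=\max\{\omega(z),\,-\min_{x\in X}\psi(x,z)\}.$$

It is continuous, and it is nonnegative because $\omega(s,t)\le0$ implies $\psi(s,s,t)=0$. Its zero set is $\mathcal R$. The definitions and $\psi_\varepsilon\le\psi+\varepsilon$ give

$$\mathcal S\subseteq\mathcal S_{\varepsilon,\delta}\subseteq\mathcal R_{\varepsilon,\delta}\subseteq\{z\mid\rho(z)\le\max\{\varepsilon,\delta\}\}. \tag{2}$$

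By *smooth data* we mean $d=(f,g_1,\dots,g_m)\in C^k$ with $m\ge1$ and $\omega=\max_i g_i$. Here $C^k$ consists of the restrictions to $X\times T$ of $k$ times continuously differentiable maps $\mathbb R^{n+r}\to\mathbb R^{m+1}$, with the usual norm. We write $\mathcal S(d)$ and $\mathcal R(d)$ when the data vary.

### 2.2 Stable problems

The identity $\mathcal R=\mathcal S$, which follows from the regularity assumption of [25], is not a generic property.

**Example 2.1** (a variant of [25, Ex. 4.3]). Let $X=T=[-2,2]$, $f=x^2$ and $g_1=t-x^4+x^2$. For all $C^2$-close data there is some $t^*$ near $0$ at which the nondegenerate local minimum of $g_1(\cdot,t^*)$ near $x=0$ has the value zero. This isolated feasible point is the only element of $S(t^*)$. On the other hand, minimizing $f$ over the closure of the strictly feasible points yields a point $(s,t^*)\in\mathcal R$ with $|s|$ near $1$.

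Thus an error bound at fixed $t$ fails on an open set of data, and the distance must be measured in $x$ and $t$ jointly.

For $p=(a,b,c)\in\mathbb R\times\mathbb R^n\times\mathbb R$ let

$$q_p(x):=a+b^\top x+c|x|^2 .$$

Let $P^p$ be the parametric problem with the functions $f+q_p$ and $\omega+q_p$, and let $\mathcal R^p$ be its reformulation. By continuity of the residual, the set

$$Z:=\{(p,z)\mid z\in\mathcal R^p\}$$

is closed.

**Definition 2.2.** Let $\kappa\ge1$. The problem $P$ is *$\kappa$-stable* if

$$\mathcal R^{p}\subseteq\mathcal R^{p'}+\kappa|p-p'|\,\mathbb B\qquad\text{for all }|p|,|p'|\le1/\kappa .$$

It is *stable* if this holds for some $\kappa$. The graph $\mathcal S$ is *thin* if, for $0<w\le1$, it can be covered by $O(w^{-r})$ balls of radius $w$.

Thinness is used only for counting boxes in Section 5.

## 3 The cube root law

Section 3.1 derives the error bounds for stable problems. Section 3.2 shows that their exponent is sharp, and Section 3.3 shows that it improves to $1/2$ in the absence of active constraints.

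### 3.1 Error bounds for stable problems

The first lemma moves a point of $\mathcal R$ to a point with a feasibility margin and global quadratic growth. Its proof uses Nadler's iteration for set-valued contractions [23].

**Lemma 3.1.** *Let $P$ be $\kappa$-stable, $0\le a\le c\le1/(6\kappa)$ and $z^0\in\mathcal R$. Then there is some $z'=(s',t')\in X\times T$ with $|z'-z^0|\le6\kappa c$, $\omega(z')\le-a$ and*

$$\max\{\omega(x,t')+a,\ f(x,t')-f(z')\}\ \ge\ c|x-s'|^2\qquad\text{for all }x\in X. \tag{3}$$

*Proof.* For $z=(s,t)$ put $p(z):=(a-c|s|^2,\,2cs,\,-c)$, so that $q_{p(z)}(x)=a-c|x-s|^2$. Since $|s|\le1$, we have $|p(z)|\le3c\le1/\kappa$, and $p(\cdot)$ has the Lipschitz constant $3c$.

Stability yields $z^1\in\mathcal R^{p(z^0)}$ with $|z^1-z^0|\le3\kappa c$. Inductively, it yields $z^{j+1}\in\mathcal R^{p(z^j)}$ with

$$|z^{j+1}-z^j|\le\kappa|p(z^j)-p(z^{j-1})|\le\tfrac12|z^j-z^{j-1}|.$$

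Hence $(z^j)$ converges to some $z'$ with $|z'-z^0|\le6\kappa c$. As $Z$ is closed, $z'\in\mathcal R^{p(z')}$. In view of $q_{p(z')}(s')=a$, this inclusion means $\omega(z')\le-a$ and (3). $\square$

The second lemma turns an approximate solution into an exact element of a perturbed reformulation. It is a finite-dimensional variational principle in the spirit of [5], applied to the improvement function.

**Lemma 3.2.** *Let $0<c\le1$ and $\rho(s,t)\le c^3$. Then there are $p$ and $s'$ with $|p|\le3c$, $|s'-s|\le\sqrt2\,c$ and $(s',t)\in\mathcal R^p$.*

*Proof.* We have $\psi(\cdot,s,t)\ge-c^3$ on $X$ and $\psi(s,s,t)\le c^3$. Let $s'$ minimize $\psi(x,s,t)+c|x-s|^2$ over $X$, and let $\gamma$ be the minimal value. Then $|\gamma|\le c^3$ and $c|s'-s|^2\le2c^3$.

Define $p$ by $q_p(x)=c|x-s|^2-\gamma$. Then $|p|\le3c$, and $\psi(\cdot,s,t)+q_p$ is nonnegative on $X$ and vanishes at $s'$. The latter gives

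$$\omega(s',t)+q_p(s')\le0,\qquad f(s',t)+q_p(s')\le f(s,t).$$

By the first inequality, $s'$ is feasible for $P^p(t)$. By the second, the improvement function of $P^p$ at $(x,s',t)$ is at least $\psi(x,s,t)+q_p(x)\ge0$ for every $x\in X$. $\square$

**Theorem 3.3.** *Let $P$ be $\kappa$-stable and $G\ne\emptyset$.*

*a) The points $(s,t)$ with $S(t)=\{s\}$ are dense in $\mathcal R$. In particular, $\mathcal R=\operatorname{cl}\mathcal S$.*

*b) Every $z\in X\times T$ satisfies $\operatorname{dist}(z,\mathcal S)\le6\kappa\,\rho(z)^{1/3}$. In particular, (1) holds with $C=6\kappa$.*

*c) Let continuous functions $\tilde f,\tilde\omega$ differ from $f,\omega$ by at most $\eta\le(6\kappa)^{-3}$ on $X\times T$. Then the graph $\tilde{\mathcal S}$ of their optimal point mapping satisfies $d_H(\tilde{\mathcal S},\mathcal S)\le8\kappa\,\eta^{1/3}$.*

*Proof.* a) Apply Lemma 3.1 with $a=0$ and small $c>0$. The point $s'$ is feasible for $P(t')$, and by (3) every other feasible point has a larger objective value.

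b) Let $c:=\rho(z)^{1/3}$. For $c=0$ use a). For $0<3c\le1/\kappa$, Lemma 3.2 and stability give $\operatorname{dist}(z,\mathcal R)\le(\sqrt2+3\kappa)c$, and a) applies again. For $3c>1/\kappa$, the number $6\kappa c$ exceeds the diameter of $X\times T$. Estimate (1) now follows from (2).

c) Let $\eta>0$. The two residuals differ by at most $2\eta$. By b), each point of $\tilde{\mathcal S}$ therefore lies within $6\kappa(2\eta)^{1/3}\le8\kappa\eta^{1/3}$ of $\mathcal S$.

Conversely, let $z^0\in\mathcal S$ and apply Lemma 3.1 with $a=\eta$ and $c=\eta^{1/3}$. Then $\tilde\omega(z')\le0$, so the perturbed problem has a minimal point $x$ at $t'$. It satisfies $\omega(x,t')+a\le2\eta$ and $f(x,t')-f(z')\le2\eta$. By (3), $|x-s'|\le\sqrt2\,c$, and hence $|(x,t')-z^0|\le8\kappa c$. $\square$

### 3.2 Sharpness of the exponent

**Theorem 3.4.** *Let $n,m\ge1$, $r\ge2$ and $k\ge4$. There is a nonempty open subset of $C^k$ whose elements have $G\neq\emptyset$ and satisfy $d_H(\mathcal S_{\varepsilon,0},\mathcal S)\ge\gamma\,\varepsilon^{1/3}$ for some $\gamma>0$ and all small $\varepsilon>0$.*

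*Proof.* The assertion is invariant under affine rescaling of the coordinates, so let $X=[0,1]\times[-1,1]^{n-1}$ and $T=[-1,1]^r$. Consider all data sufficiently $C^4$-close to

$$f=x_1^3+t_1x_1^2+t_2x_1+x_2^2+\dots+x_n^2,\qquad g_1=\dots=g_m=-1.$$

Then $\Omega(t)=X$. By strong convexity, $f$ has a unique minimal point with respect to $(x_2,\dots,x_n)$, and this point is interior. By the implicit function theorem, the corresponding minimal value $\bar f(x_1,t)$ is $C^3$-close to $x_1^3+t_1x_1^2+t_2x_1$.

Let primes denote derivatives in $x_1$. We may assume $5\le\bar f'''\le7$. By the inverse function theorem, for each small $\alpha>0$ there is some $t^\alpha\in T$ with $\bar f'(0,t^\alpha)=0$ and $\bar f''(0,t^\alpha)=-8\alpha$. Taylor's theorem gives

$$-14\alpha^3\ \le\ -4\alpha x_1^2+\tfrac56x_1^3\ \le\ \bar f(x_1,t^\alpha)-\bar f(0,t^\alpha)\ \le\ -4\alpha x_1^2+\tfrac76x_1^3$$

on $[0,1]$. The right hand side is negative at $x_1=\alpha$. Hence the point $z^\alpha$ with $x_1=\alpha$, $t=t^\alpha$ and optimal $x_2,\dots,x_n$ lies in $\mathcal S_{14\alpha^3,0}$.

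Every $(x,t)\in\mathcal S$ satisfies $x_1\in\{0,1\}$ or $\bar f''(x_1,t)\ge0$, whereas $\bar f''(\alpha,t^\alpha)\le-\alpha$. Since $\bar f''$ is Lipschitz continuous, $\operatorname{dist}(z^\alpha,\mathcal S)$ is at least a fixed positive multiple of $\alpha$. $\square$

For these data, $\tilde f:=\max\{f,v+\varepsilon\}$ differs from $f$ by at most $\varepsilon$ and has the graph $\tilde{\mathcal S}=\mathcal S_{\varepsilon,0}$. Thus the exponent in Theorem 3.3c) is sharp as well.

### 3.3 Problems without active constraints

The preceding example uses the constraint $x_1\ge0$. Without active constraints, an inequality of Fefferman–Phong type [10] yields a better exponent, however degenerate the minimal points are.

**Theorem 3.5.** *Let $P$ be stable, $G\neq\emptyset$, and let $f$ be of class $C^4$. Assume that all $(s,t)\in\mathcal R$ satisfy $s\in\operatorname{int}X$ and $\omega(s,t)<0$. Then $\operatorname{dist}(z,\mathcal S)\le C\rho(z)^{1/2}$ holds on $X\times T$ for some $C$.*

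*Proof.* It suffices to treat $z=(s,t)$ with small $\tau:=\rho(z)$. By compactness there are $\theta,\tau_0\in(0,1]$ such that $\tau\le\tau_0$ and $|x-s|\le2\theta$ imply $x\in X$ and $\omega(x,t)<-\tau_0$. On this ball, $\psi(x,z)\ge-\tau$ forces $f(x,t)-f(z)+\tau\ge0$.

Multiply the latter function by a fixed nonnegative smooth cut-off in $x-s$ that is supported in the open ball and equals one for $|x-s|\le\theta$. Restriction to a line through $s$ with unit speed gives a function $u\ge0$ on $\mathbb R$ with $u(0)=\tau$, $|u''|\le2M$ and $|u''''|\le24M$. The constant $M>0$ is independent of $z$ and of the line.

Since $\tau+u'(0)\alpha+M\alpha^2\ge0$ for all $\alpha$, we have $|u'(0)|\le2\sqrt{M\tau}$.

Now fix $\alpha\ne0$, and let $H$ be the cubic Hermite interpolant of $u$ at $0$ and $\alpha$. The remainder formula gives $Q(\xi):=H(\xi)+M\xi^2(\xi-\alpha)^2\ge u(\xi)\ge0$ on $\mathbb R$. Hence $Q=|\pi|^2$ for a complex quadratic polynomial $\pi$ with leading coefficient $\sqrt M$, and

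$$u(\alpha)-u(0)=|\pi(\alpha)|^2-|\pi(0)|^2\ \ge\ 2\operatorname{Re}\big(\overline{\pi(0)}\,(\pi(\alpha)-\pi(0))\big)\ \ge\ u'(0)\alpha-2\sqrt{M\tau}\,\alpha^2. \tag{4}$$

Define $p$ by

$$q_p(x)=-\nabla_xf(z)^\top(x-s)+\big(2\sqrt M/\theta+1/\theta^2\big)\sqrt\tau\,|x-s|^2 .$$

For $|x-s|\le\theta$, (4) gives $f(x,t)-f(z)+q_p(x)\ge0$. For $|x-s|\ge\theta$, the bound on $u'(0)$ gives $q_p(x)\ge\sqrt\tau\ge\tau$. In both cases $\psi(x,z)+q_p(x)\ge0$. Together with $q_p(s)=0$ and $\omega(z)<0$, this shows $z\in\mathcal R^p$. Since $|p|=O(\sqrt\tau)$, stability and Theorem 3.3a) complete the proof. $\square$

## 4 Genericity of stability

Section 4.1 introduces an open condition on smooth data which implies stability. Section 4.2 proves that this condition is dense and states the main theorem. Section 4.3 treats definable and polynomial data.

### 4.1 A regularity condition

Put $N:=n+r+2$ and $Y:=X\times T\times X^N$. The *nodes* of $y=(s,t,x^1,\dots,x^N)\in Y$ are the points $(s,t),(x^1,t),\dots,(x^N,t)$. Let $A_\iota(y,d)$, $\iota\in\mathcal I$, be a list of the terms

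$$g_i(s,t),\qquad -g_i(x^j,t),\qquad f(s,t)-f(x^j,t)\qquad(1\le i\le m,\ 1\le j\le N).$$

Each term is linear in the data $d$.

A *configuration* of $d$ is a triple $(\tau,y,\lambda)$ with $\tau\ge0$, $y\in Y$ and $\lambda\in\mathbb R_+^{\mathcal I}$ such that $A_\iota(y,d)=\tau$ whenever $\lambda_\iota>0$. We attach two objects to it:

- its *functional* $\mu(e):=\sum_\iota\lambda_\iota A_\iota(y,e)$, which acts on data $e$;
- its *reduced gradient* $\xi$, obtained from $\sum_\iota\lambda_\iota\nabla_yA_\iota(y,d)$ by setting to zero all components in which $y$ is at a bound of the box $Y$.

Let $\mathcal P$ be the space of polynomial data of degree at most $2N+1$. We fix a Euclidean norm on its dual $\mathcal P^*$ and write $\|\mu\|$ for the norm of the restriction of $\mu$ to $\mathcal P$.

**Definition 4.1.** Let $k\ge2$. The data $d\in C^k$ are *regular* if there is some $\gamma>0$ such that

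$$|\xi|\ge\gamma\|\mu\|$$

for all configurations with $\tau<\gamma$ of all data $d'$ with $\|d'-d\|_{C^k}<\gamma$.

By definition, the regular data form an open set. Nodes may be arbitrarily close to each other, so $\|\mu\|$ can be much smaller than $|\lambda|$. The signs of the multipliers nevertheless give the following bound.

**Lemma 4.2.** *There is a constant $C_0$ with $|\mu(e)|\le C_0\|e\|_{C^2}\|\mu\|$ for all configurations and all $e\in C^2$.*

*Proof.* Consider the polynomial data

$$e^1(x):=e(s,t)+D_xe(s,t)(x-s),\qquad Q(x):=|x-s|^2(1,\dots,1),$$

regarded as independent of the parameter. At points $(x,t)$, each component of $e-e^1$ is bounded in modulus by $C_1\|e\|_{C^2}|x-s|^2$, where $C_1$ depends only on $n$. Moreover, $A_\iota(y,Q)$ equals $0$ for terms of the first type and $-|x^j-s|^2$ for the others. Hence

$$|A_\iota(y,e-e^1)|\le-C_1\|e\|_{C^2}A_\iota(y,Q)\qquad\text{for all }\iota.$$

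Since $\lambda\ge0$, we obtain $|\mu(e)|\le|\mu(e^1)|+C_1\|e\|_{C^2}|\mu(Q)|$. The coefficients of $e^1$ are $O(\|e\|_{C^2})$ and those of $Q$ are bounded, which proves the claim. $\square$

**Proposition 4.3.** *Let $d$ be regular with constant $\gamma$. All $d',d''$ in the open $C^k$-ball of radius $\gamma$ around $d$ satisfy*

$$\mathcal R(d')\subseteq\mathcal R(d'')+(C_0/\gamma)\,\|d''-d'\|_{C^2}\,\mathbb B.$$

*In particular, the problem with data $d$ is stable.*

*Proof.* Put $e:=d''-d'$ and $d^\sigma:=d'+\sigma e$. Let $\psi^\sigma$ and $\rho(\cdot,\sigma)$ belong to $d^\sigma$, and let $\varphi(z,\sigma):=\min_{x\in X}\psi^\sigma(x,z)$. After extending the data, $\varphi$ and $\rho$ are locally Lipschitz on $\mathbb R^{n+r+1}$. We denote Clarke's subdifferential by $\partial$ and use its calculus from [6, Ch. 2].

*Part 1: Represent the subgradients of $\rho$ by configurations.*

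We first derive the usual estimate for marginal functions, cf. [12]. Suppose that $\varphi$ is differentiable at $(z,\sigma)$, and let $x$ attain the minimum. Then $(x,z,\sigma)$ minimizes $\psi^\sigma(x,z)-\varphi(z,\sigma)$ on $X\times\mathbb R^{n+r+1}$. The first order condition for this maximum-type function yields a convex combination of the smooth terms of $\psi^\sigma$ that are active at $x$, with two properties:

- its derivatives vanish in all coordinates of $x$ that are not at a bound;
- its gradient in $(z,\sigma)$ equals $\nabla\varphi(z,\sigma)$.

By compactness, limits of gradients of $\varphi$ have the same representation. By Carathéodory's theorem, each element of $\partial\varphi(z,\sigma)$ is a convex combination of $N$ such vectors, with minimal points $x^1,\dots,x^N$.

Now let $z\in X\times T$ and apply the maximum rule to $\rho=\max\{g_1^\sigma,\dots,g_m^\sigma,-\varphi\}$. It shows that each element of $\partial\rho(z,\sigma)$ has the form

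$$\Big(\sum_\iota\lambda_\iota\nabla_zA_\iota(y,d^\sigma),\ \mu(e)\Big) \tag{5}$$

for a configuration $(\rho(z,\sigma),y,\lambda)$ of $d^\sigma$ with $y=(z,x^1,\dots,x^N)$, whose reduced gradient vanishes in all $x^j$-components.

*Part 2: Move a point from $\mathcal R(d')$ to $\mathcal R(d'')$.*

Let $z^0\in\mathcal R(d')$ and $K>C_0\|e\|_{C^2}/\gamma$. For $\nu>K/\gamma$, let $(z^\nu,\sigma^\nu)$ minimize

$$|z-z^0|+K(1-\sigma)+\nu\rho(z,\sigma)$$

over $X\times T\times[0,1]$. Comparison with $(z^0,0)$ gives $|z^\nu-z^0|\le K$ and $\rho(z^\nu,\sigma^\nu)\le K/\nu<\gamma$.

Assume $\sigma^\nu<1$. Then the normal cone to $[0,1]$ at $\sigma^\nu$ is contained in $(-\infty,0]$. The necessary optimality condition and (5), with multipliers scaled by $\nu$, yield a configuration of $d^{\sigma^\nu}$ with $\tau<\gamma$, $|\xi|\le1$ and $\mu(e)\ge K$. Lemma 4.2 and regularity then give $K\le C_0\|e\|_{C^2}/\gamma$, a contradiction.

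Thus $\sigma^\nu=1$, and every cluster point of $(z^\nu)$ for $\nu\to\infty$ lies in $\mathcal R(d'')$ and within distance $K$ of $z^0$. Letting $K$ decrease proves the inclusion. Stability follows by applying it to the data $d+q_p\cdot(1,\dots,1)$. $\square$

### 4.2 Smooth data

The difficulty in proving density is that the nodes may collide while the multipliers become unbounded. We handle this by Kergin interpolation, which was used for colliding points in the study of Gaussian fields [1, 11]. It places all limits of configurations in one semialgebraic set that does not depend on the data.

**Proposition 4.4.** *Let $k\ge(n+3)(n+r+3)$ and $d\in C^k$. Then $d+\pi$ is regular for almost all $\pi\in\mathcal P$.*

*Proof.* Let $n_Y:=n(N+1)+r$ be the dimension of $Y$.

*Part 1: Construct a semialgebraic set on which a one-form vanishes.*

For $J\subseteq\mathcal I$, let $\Lambda_J$ be the set of all

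$$(\tau,y,\pi,\xi,\mu)\in\mathbb R\times\mathbb R^{n_Y}\times\mathcal P\times\mathbb R^{n_Y}\times\mathcal P^*$$

such that $\xi$ and $\mu$ belong to a configuration $(\tau,y,\lambda)$ of the polynomial data $\pi$ whose multiplier has support $J$. By the Tarski–Seidenberg theorem, $\Lambda_J$ is semialgebraic. Consider the one-form

$$\vartheta:=\xi^\top\mathrm dy+\mu(\mathrm d\pi).$$

Along a $C^1$ curve in $\Lambda_J$, defined on an open interval, the identities $A_\iota(y,\pi)=\tau$, $\iota\in J$, hold throughout. We differentiate them at one point and sum them with multipliers belonging to that point. A component of $\dot y$ vanishes whenever the corresponding component of $y$ is at a bound. Therefore

$$\xi^\top\dot y+\mu(\dot\pi)=\dot\tau\sum_\iota\lambda_\iota. \tag{6}$$

Let $\Lambda^*$ be the set of points in $\operatorname{cl}\bigcup_J\Lambda_J$ with $\tau=0$, $\xi=0$ and $\|\mu\|=1$. We apply Lemma A.2 to the coordinate function $\tau$ and the sets $\Lambda_J$ and $\Lambda^*$.

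Let $M\subseteq\Lambda^*$ be a stratum and $\zeta\in M$. Then $\zeta$ is the limit of points $\zeta^\nu$ from a single stratum $M'$ in some $\Lambda_J$. We may assume that the spaces $T_{\zeta^\nu}M'\cap\ker\tau$ converge. By (6), $\vartheta$ vanishes on these spaces, and by Lemma A.2 their limit contains $T_\zeta M$. Hence

$$\vartheta|_M=0. \tag{7}$$

Consequently $\mathrm d\vartheta$ vanishes on $M$ as well. Since $\mathrm d\vartheta$ is the standard symplectic form on the hyperplane $\{\tau=0\}$, we obtain $\dim M\le n_Y+\dim\mathcal P$.

*Part 2: Apply Sard's theorem.*

Let $\mathcal K_y$ be componentwise Kergin interpolation at the $N+1$ nodes of $y$, each taken twice (Lemma A.1). Put $\Phi(y):=\mathcal K_yd\in\mathcal P$. The map $\Phi$ is of class $C^{k-2N-1}$. Our assumption gives $k\ge(n+2)(N+1)+r$, that is, $k-2N-1\ge n_Y+1$.

At each node, $\Phi(y)$ and $d$ have the same value and the same first derivative. When we differentiate the identity of the values with respect to $y$, the contributions of the moving node therefore cancel. Hence, for every direction $\dot y$, the polynomial $D\Phi(y)\dot y$ vanishes at all nodes of $y$. This gives

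$$\mu(D\Phi(y)\dot y)=0\qquad\text{for all }\dot y\in\mathbb R^{n_Y} \tag{8}$$

on each $\Lambda_J$, and by continuity on $\Lambda^*$.

Define $\Psi(\tau,y,\pi,\xi,\mu):=\pi-\Phi(y)$. At each point of a stratum $M\subseteq\Lambda^*$, the nonzero functional $\mu$ annihilates the range of $D(\Psi|_M)$, by (7), (8) and $\xi=0$. So all points of $M$ are critical for $\Psi|_M\colon M\to\mathcal P$. The order of differentiability of this map exceeds $\max\{0,\dim M-\dim\mathcal P\}$. By Sard's theorem, $\Psi(\Lambda^*)$ has measure zero.

*Part 3: Show that every exceptional perturbation lies in $\Psi(\Lambda^*)$.*

Suppose that $d+\pi^0$ is not regular. After scaling the multipliers, we obtain data $d^\nu\to d+\pi^0$ and configurations $(\tau^\nu,y^\nu,\lambda^\nu)$ of $d^\nu$ with $\tau^\nu\to0$, $\xi^\nu\to0$ and $\|\mu^\nu\|=1$. We may assume $y^\nu\to y$ in $Y$ and $\mu^\nu\to\mu$ in $\mathcal P^*$.

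The polynomial $\pi^\nu:=\mathcal K_{y^\nu}d^\nu$ has the same values and first derivatives as $d^\nu$ at the nodes of $y^\nu$. Hence $(\tau^\nu,y^\nu,\pi^\nu,\xi^\nu,\mu^\nu)\in\bigcup_J\Lambda_J$. By Lemma A.1, $\pi^\nu\to\Phi(y)+\pi^0$. Thus $(0,y,\Phi(y)+\pi^0,0,\mu)$ lies in $\Lambda^*$, and $\Psi$ maps it to $\pi^0$. $\square$

We can now prove the main result.

**Theorem 4.5.** *Let $n,r,m\ge1$ and $k\ge(n+3)(n+r+3)$. There is an open and dense set $\mathcal D\subseteq C^k$ with the following properties.*

*a) For every $d\in C^k$, one has $d+\pi\in\mathcal D$ for almost all $\pi\in\mathcal P$.*

*b) For $d\in\mathcal D$, the problem is stable and its graph is thin. If $G\neq\emptyset$, then (1) and all other assertions of Theorem 3.3 hold.*

*c) Every $d\in\mathcal D$ with $G\ne\emptyset$ has a $C^k$-neighborhood on which $d_H(\mathcal S(d'),\mathcal S(d''))\le C\|d'-d''\|_{C^2}$ holds for some $C$.*

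*Proof.* For a face $X'$ of $X$ and $I\subseteq\{1,\dots,m\}$, consider the system

$$\nabla_{X'}\Big(\lambda_0f+\sum_{i\in I}\lambda_ig_i\Big)(x,t)=0,\qquad g_i(x,t)=0\quad(i\in I).$$

Here $\nabla_{X'}$ is the gradient along the face, $x\in\operatorname{aff}X'$, $t\in\mathbb R^r$, and $\lambda$ varies in the unit sphere of $\mathbb R^{|I|+1}$. The dimension of the domain exceeds the number of equations by $r$. Let $\mathcal D$ consist of the regular data for which all these systems have surjective derivative at all solutions with $(x,t)\in X'\times T$.

The rank condition is open by compactness. For the data $d+\pi$, the left hand side is of class $C^{k-1}$ with $k-1>r$. Since $\lambda\ne0$, it depends on $\pi$ through a surjective affine map. By the parametric transversality theorem, the rank condition holds for almost all $\pi$. Together with Proposition 4.4, this proves a) and shows that $\mathcal D$ is open and dense.

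Let $d\in\mathcal D$. By the Fritz John conditions, $\mathcal S$ lies in the projections of the solution sets above. These are finitely many compact subsets of $r$-dimensional $C^1$ manifolds, so $\mathcal S$ is thin. Stability follows from Proposition 4.3. That proposition also shows that $\mathcal R$, and hence $G$, stays nonempty near data with $G\neq\emptyset$. Combined with Theorem 3.3a), it gives c). $\square$

For $r\ge2$, the dense set $\mathcal D$ meets the open set from Theorem 3.4. On the intersection, $d_H(\mathcal R_{\varepsilon,\varepsilon},\mathcal S)$ is exactly of order $\varepsilon^{1/3}$ as $\varepsilon\to0$.

### 4.3 Definable and polynomial data

In this section, *definable* refers to an o-minimal expansion of the real field [8]. This includes continuous functions on $X\times T$ that are composed of arithmetic operations, maxima, roots, exponentials, logarithms and trigonometric functions with bounded arguments. No differentiability is needed.

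The next theorem is a quantitative form of Ioffe's result [15] for the set $Z$. The idea of integrating the derivative of a bounded definable map along lines is taken from that paper.

**Theorem 4.6.** *Let $f$ and $\omega$ be continuous and definable. There is a constant $K$ such that, for all $\sigma>0$ and $\kappa\ge1$ and for $p$ uniformly distributed on $[-\sigma,\sigma]^{n+2}$,*

$$\Pr[\,P^p\text{ is not }\kappa\text{-stable}\,]\ \le\ \frac{K}{\sigma\kappa}.$$

*In particular, $P^p$ is stable for almost all $p$, and then its graph is thin. If $f,g_1,\dots,g_m$ are polynomials of degree at most $D\ge1$ and $\omega=\max_ig_i$, one may take*

$$K=(2mD)^{(n+r)^{c_0}}$$

*with an absolute constant $c_0$, independently of the coefficients.*

*Proof.* For $\theta>0$, let $W_\theta$ be the set of $(p,z)\in Z$ for which some $p^*$ with $\theta\le|p^*-p|\le2$ satisfies

$$|\tilde z-z|+\kappa|\tilde p-p^*|\ \ge\ \kappa|p-p^*|\qquad\text{for all }(\tilde p,\tilde z)\in Z. \tag{9}$$

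This set is closed and definable. Let $E_\theta$ be its projection to the $p$-space, and let $E:=\bigcup_{\theta>0}E_\theta$. For $p\in E_\theta$, let $\zeta(p)$ be the lexicographically smallest $z$ with $(p,z)\in W_\theta$. With the unit vectors $e_i$, put

$$E^0:=E,\qquad E^i:=E^{i-1}+[-3/\kappa,3/\kappa]\,e_i\quad(1\le i\le n+2).$$

The sets $E^i$ and the level sets of the components $\zeta_j$ form definable families. By uniform finiteness, their intersections with lines parallel to the axes have at most $\beta$ connected components, where $\beta$ does not depend on $\kappa$, $\theta$, the level or the line.

*Part 1: Show that $P^{\bar p}$ is $\kappa$-stable for $\bar p\notin E^{n+2}$.*

Let $p',p^*\in\bar p+\mathbb B/\kappa$ and $z'\in\mathcal R^{p'}$. Let $(p,z)$ minimize $|z-z'|+\kappa|p-p^*|$ over $Z$. The minimal value is at most $\kappa|p'-p^*|$. Hence $|p-p^*|\le2/\kappa\le2$ and $|p-\bar p|\le3/\kappa$, so that $p\notin E$.

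Minimality and the triangle inequality imply (9). Therefore $p=p^*$. We conclude that $z\in\mathcal R^{p^*}$ and $|z-z'|\le\kappa|p'-p^*|$.

*Part 2: Bound the probability of $E^{n+2}$.*

By cell decomposition, almost every $p\in E_\theta$ is an interior point near which $\zeta$ is of class $C^1$. In (9), take $z=\zeta(p)$ and $\tilde z=\zeta(\tilde p)$, with $\tilde p$ close to $p$ on the segment from $p$ to $p^*$. This gives

$$\kappa\le\|D\zeta(p)\|\le\sum_{i,j}|\partial_i\zeta_j(p)|.$$

On a line parallel to $e_i$, the function $\zeta_j$ has values in $[-1,1]$ and takes each value at most $\beta$ times with nonzero derivative. So the integral of $|\partial_i\zeta_j|$ along the line is at most $2\beta$. Fubini's theorem yields

$$\Pr[E_\theta]\le\frac{(n+2)(n+r)\beta}{\sigma\kappa}.$$

The sets $E_\theta$ increase as $\theta$ decreases, so the same bound holds for $E$.

Passing from $E^{i-1}$ to $E^i$ adds length at most $6\beta/\kappa$ on each line parallel to $e_i$, and hence probability at most $3\beta/(\sigma\kappa)$. The asserted estimate follows with $K=(n+2)(n+r+3)\beta$.

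*Part 3: Prove thinness and the bound for polynomial data.*

By Theorem 3.3a), the graph of a stable problem lies in the closure of the graph of a single-valued definable function of $t$. Its dimension is thus at most $r$, and bounded definable sets of dimension at most $r$ have covering numbers $O(w^{-r})$ [26, Ch. 5].

For polynomial data, the sets defining $\beta$ are given by first order formulas with an absolutely bounded number of quantifier blocks. Each block has $O(n+r)$ variables, including auxiliary ones for the norms in (9). The formulas involve $O(m+n+r)$ polynomials of degree at most $\max\{D,3\}$. Lemma A.3 and $n+r\ge2$ give the stated value of $K$. $\square$

For polynomial data and $h,\sigma,\gamma\in(0,1)$, take $\kappa=K/(\sigma\gamma)$ and $\varepsilon=\delta=(h/(6\kappa))^3$. With probability at least $1-\gamma$, the perturbed problem either has an empty graph or satisfies $d_H(\mathcal R_{\varepsilon,\delta},\mathcal S)\le h$. These tolerances require only

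$$O\Big((n+r)^{c_0}\log(2mD)+\log\frac1{h\sigma\gamma}\Big)$$

digits. The statement concerns the graph of the perturbed problem, which for an unstable instance may be far from the original one.

## 5 A branch-and-bound algorithm with certified accuracy

Whenever P-ICGO terminates on a stable problem, Theorem 3.3 bounds the distance of its output from $\mathcal S$. However, $\kappa$ is usually unknown. Moreover, the termination proof in [25] requires an assumption which fails on the open set of data from Example 2.1. Section 5.1 defines a variant that computes its own error bound. Section 5.2 analyzes it, and Section 5.3 applies it to bilevel problems. We assume $G\ne\emptyset$ throughout.

### 5.1 Definition of the algorithm

**Definition 5.1.** A *bounding procedure* assigns to each sub-box $B$ of $X\times T$ functions with

$$\ell_f^B\le f\le u_f^B,\qquad \ell_\omega^B\le\omega\le u_\omega^B\qquad\text{on }B.$$

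Let $\eta(w)>0$ bound $u_f^B-\ell_f^B$ and $u_\omega^B-\ell_\omega^B$ on all boxes of diameter at most $w$. The procedure is *convergent* if $\eta(w)\to0$ for $w\to0$, and it has *order* $\alpha$ if $\eta(w)=O(w^\alpha)$.

The constant interval bounds used in [25] are admissible. For $C^3$ data, quadratic Taylor polynomials of $f$ and the $g_i$ with remainder bounds yield order three.

**Algorithm 1: Certified enclosure of the optimal point mapping**

**Input:** $P(t)$, a bounding procedure, an accuracy $h>0$.

**Output:** A list $\mathcal W$ of boxes.

1. Set $\mathcal W:=\{X\times T\}$ and $U(t):=+\infty$ for all $t\in T$.
2. Replace each box in $\mathcal W$ by the $2^{n+r}$ boxes obtained by halving all edges. Let $w$ be their diameter.
3. Replace the function $U$ by its pointwise minimum with
$$t\mapsto\inf\{u_f^B(x,t)\mid B\in\mathcal W,\ (x,t)\in B,\ u_\omega^B(x,t)<0\}.$$
4. For $B\in\mathcal W$ put
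$$A_B:=\{(x,t)\in B\mid \ell_\omega^B(x,t)\le0,\ \ell_f^B(x,t)\le U(t)\}.$$
Discard $B$ if $A_B=\emptyset$. Let $A:=\bigcup_BA_B$.
5. Put
$$\hat h:=w+\sup_{z\in A}\ \inf_{t:\,U(t)<\infty}\ \sup_{x:\,(x,t)\in A}|z-(x,t)|.$$
Stop if $\hat h\le h$. Otherwise go to step 2.

Steps 3 and 4 are the discarding tests of [25], with stored upper bounds. Step 5 replaces their inclusion test. It looks for a nearby parameter that is provably feasible and whose remaining candidates are all close to $z$.

For constant bounds, all steps are finite computations with boxes. For Taylor models, the tests are first order statements about polynomials and can be decided by quantifier elimination, without further evaluations of the data.

### 5.2 Convergence and number of boxes

**Theorem 5.2.** *Let $\mathcal O:=\bigcup_{B\in\mathcal W}B$ after step 4 of any iteration.*

*a) For all continuous data, $\mathcal R\subseteq\mathcal O$ and $d_H(\mathcal O,\mathcal S)\le\hat h$.*

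*b) If $P$ is $\kappa$-stable and $2\eta(w)\le(6\kappa)^{-3}$, then $\hat h\le w+18\kappa\,\eta(w)^{1/3}$. With a convergent bounding procedure, Algorithm 1 therefore terminates on every stable problem for every $h>0$.*

*c) If $P$ is stable, $\mathcal S$ is thin and the procedure has order three, Algorithm 1 generates $O(h^{-r})$ boxes as $h\to0$. For such a problem, every cover of $\mathcal S$ by boxes of diameter at most $h$ has at least a constant multiple of $h^{-r}$ elements.*

*Proof.* a) Step 3 uses only strictly feasible points, so every $(s,t)\in\mathcal R$ satisfies $f(s,t)\le U(t)$. Hence no box meeting $\mathcal R$ is discarded, and $\mathcal R\subseteq A$. In particular,

$$U(t)<\infty\quad\Longrightarrow\quad\emptyset\ne S(t)\times\{t\}\subseteq A. \tag{10}$$

Thus the inner supremum in step 5 is at least $\operatorname{dist}(z,\mathcal S)$. Every point of $\mathcal O$ lies within $w$ of $A$, which proves a).

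b) Write $\eta=\eta(w)$. We first show that, on $X\times T$,

$$\omega(x,t)<-\eta\quad\Longrightarrow\quad U(t)\le f(x,t)+\eta. \tag{11}$$

If $(x,t)$ lies in a box generated in the current iteration, this follows from step 3. Otherwise it lies in a box $B$ discarded earlier. Since $\ell_\omega^B(x,t)<0$, we had $U(t)<\ell_f^B(x,t)\le f(x,t)$ at that time, and $U$ never increases.

Let $z=(s,t)\in A$. Then $\omega(z)\le\eta$ and $f(z)\le U(t)+\eta$. With (11), we obtain

$$\rho(z)\le2\eta. \tag{12}$$

Put $c:=(2\eta)^{1/3}$. By Theorem 3.3b) and Lemma 3.1 with $a=2\eta$, there is a point $z'=(s',t')$ with $|z-z'|\le12\kappa c$, $\omega(z')\le-2\eta$ and (3). By (11), $U(t')\le f(z')+\eta<\infty$.

Every $(x,t')\in A$ therefore satisfies $\omega(x,t')+a\le3\eta$ and $f(x,t')-f(z')\le2\eta$. Now (3) gives $|x-s'|\le2c$. Hence

$$\hat h\le w+14\kappa c\le w+18\kappa\eta^{1/3}.$$

c) Estimate (12) holds in every iteration. With Theorem 3.3b) and $\eta(w)=O(w^3)$, it shows that all retained boxes lie within $O(w)$ of $\mathcal S$. By thinness, their union has volume $O(w^n)$. They have disjoint interiors and volume proportional to $w^{n+r}$, so there are $O(w^{-r})$ of them.

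By b), $\hat h=O(w)$ for small $w$, so the final diameter is at least a constant multiple of $h$. Summing over the iterations gives $O(h^{-r})$.

For the lower bound, Lemma 3.1 with $a>0$ provides a strictly feasible point. Hence the projection of $\mathcal S$ to $T$ has positive volume, while each box of diameter at most $h$ covers volume at most $h^r$ of it. $\square$

By Theorem 4.5, all three parts apply to generic smooth data. The constants depend on the problem, but the exponent in c) does not depend on $n$ or $m$.

Order three is in general necessary for an error proportional to the box diameter. For the data from Theorem 3.4 and the bounds $f\pm w^\alpha$, no point of $\mathcal S_{w^\alpha,0}$ has been discarded when the diameter $w$ is reached. The error is then at least of order $w^{\alpha/3}$. For comparison, order two is the relevant threshold for clustering at nondegenerate minimal points of problems without parameters [9].

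### 5.3 Bilevel problems

Let a leader choose $t$ and minimize a function $F$ on $X\times T$ with Lipschitz constant $L$. The follower solves $P(t)$, and there are no coupling constraints. The optimistic and pessimistic values are

$$F_{\rm opt}:=\inf_{z\in\mathcal S}F(z),\qquad F_{\rm pes}:=\inf_{t:\,\Omega(t)\ne\emptyset}\ \max_{x\in S(t)}F(x,t).$$

Both refer to exact responses of the follower.

**Corollary 5.3.** *If Algorithm 1 terminates, then*

$$\min_{\mathcal O}F\ \le\ F_{\rm opt}\ \le\ F_{\rm pes}\ \le\ \min_{\mathcal O}F+Lh .$$

*If $P$ is $\kappa$-stable, then for every such $F$ we have $F_{\rm opt}=F_{\rm pes}$ and*

$$0\ \le\ F_{\rm opt}-\min_{\mathcal R_{\varepsilon,\delta}}F\ \le\ 6\kappa L\max\{\varepsilon,\delta\}^{1/3}.$$

*Proof.* The first two inequalities follow from $\mathcal S\subseteq\mathcal O$ and the definitions. Let $z$ minimize $F$ on $\mathcal O$, and let $h'>h$. By step 5 and (10), there is a parameter $t$ such that the nonempty set $S(t)\times\{t\}$ lies within $h'$ of $z$. Hence $F_{\rm pes}\le F(z)+Lh'$, and we let $h'$ decrease to $h$. The assertions for stable problems follow from Theorem 3.3a) and b). $\square$

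## 6 Conclusions

For generic, sufficiently smooth inequality constrained problems on boxes, tolerances of size $\varepsilon$ determine the graph of the optimal point mapping up to a Hausdorff error $O(\varepsilon^{1/3})$. The exponent does not depend on the numbers of variables, parameters and constraints, and it is sharp for $r\ge2$. The law rests on the Lipschitz stability of the improvement function reformulation. The same property allows the graph, and the exact value of a bilevel problem without coupling constraints, to be enclosed with certified accuracy.

Several questions remain. We have not determined the best generic exponent for $r=1$ or the least sufficient order of differentiability, and equality constraints would need their own notion of genericity. We have also not implemented Algorithm 1. The bound $O(h^{-r})$ counts boxes, and a practical method would need inexpensive tests for quadratic models in place of quantifier elimination.

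## A Tools from interpolation theory and real algebraic geometry

We state three published results in the form used in Section 4.

**Lemma A.1** (Kergin interpolation, [19, 21]). *Let $\zeta_0,\dots,\zeta_L$ be points of a Euclidean space, not necessarily distinct. For a $C^L$ function $\phi$ put*

$$(\mathcal K\phi)(\zeta):=\sum_{l=0}^L\int_{\Delta_l}D^l\phi\Big(\zeta_0+\sum_{i=1}^l\theta_i(\zeta_i-\zeta_0)\Big)[\zeta-\zeta_0,\dots,\zeta-\zeta_{l-1}]\,\mathrm d\theta,$$

*where $\Delta_l=\{\theta\in\mathbb R_+^l\mid\sum_i\theta_i\le1\}$ and the term for $l=0$ is $\phi(\zeta_0)$. Then $\mathcal K$ is a linear projection onto the polynomials of degree at most $L$. It reproduces the values of $\phi$ at all $\zeta_i$, and the first derivatives at all points that are listed at least twice.*

The formula shows that $\mathcal K\phi$ is jointly continuous in the points of a fixed box and in $\phi$, with respect to the $C^L$ norm on that box. For $\phi\in C^k$, it is a $C^{k-L}$ function of the points.

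**Lemma A.2** (Thom stratification, special case of [20]). *Let $\tau$ be a linear function on $\mathbb R^l$, let finitely many semialgebraic subsets be given, and let $k\ge1$. There is a finite partition of $\mathbb R^l$ into semialgebraic $C^k$ submanifolds, the strata, with the following properties.*

*a) Each given set is a union of strata, and $\tau$ has constant rank on each stratum.*

*b) If points $\zeta^\nu$ of a stratum $M'$ converge to a point $\zeta$ of a stratum $M$, and the spaces $T_{\zeta^\nu}M'\cap\ker\tau$ converge to $V$, then $T_\zeta M\cap\ker\tau\subseteq V$.*

**Lemma A.3** (consequence of effective quantifier elimination, [2, Ch. 14]). *For every $b$ there is a constant $c_b$ with the following property. Let a subset of $\mathbb R$ be defined by a prenex first order formula with real coefficients. Assume that the formula has at most $b$ quantifier blocks of at most $l\ge2$ variables each, and at most $j\ge2$ polynomials of degree at most $D\ge2$. Then the set has at most $(jD)^{l^{c_b}}$ connected components.*
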